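# Minimal penalties for projection estimators of a Gaussian spectrum on arbitrary collections of models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized projection estimator of the bounded spectral density $f$ of a stationary Gaussian sequence. It is built from $n$ observations and a finite collection of linear models with dimensions $D_m$ and weights $\Delta_m$. We first disprove the risk bound stated by Comte (2001) for general collections: on dyadic partitions of resolution $\pi/n$, every penalty proportional to $D_m/n$ gives an inconsistent estimator of the white noise spectrum. We then prove an oracle inequality for arbitrary collections, with a penalty whose leading part is
$$K\,\frac{4\pi\|f\|_\infty^2}{n}\Big(D_m+c_\star\Delta_m\ln\frac n{\Delta_m}\Big),\qquad K>1.$$
Here $c_\star=0.6869\ldots$ is the constant of an extremal problem of Garsia, Rodemich and Rumsey. For dimensions $2\le D\ll n$ and weights $\ln n\ll\Delta\ll n$, each $K<1$ fails on a suitable collection. Finally, on some collections no deterministic penalty removes the logarithm from the risk, although another estimator removes it when a bound on $f$ is known.

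*Keywords:* Gaussian quadratic form; minimal penalty; model selection; periodogram; projection estimator

## 1. Introduction

A spectral density can be estimated by projecting the periodogram on a linear space, chosen from a collection by minimizing a penalized contrast. In this paper we ask how small the penalty can be if it is to work for every collection. As in Barron *et al.* (1999), each model is described by its dimension $D_m$ and by a weight $\Delta_m$, with $\sum_m e^{-\Delta_m}$ bounded.

Comte (2001) introduced this procedure for stationary Gaussian sequences. Her main theorem asserts that, under a structural condition on the models, a penalty of order $(D_m+\Delta_m^2/D_m)/n$ is sufficient. Her framework was later used by Kroll (2020) under privacy constraints. In Gaussian regression the right order is $(D_m+\Delta_m)/n$, and minimal penalties are well understood (Birgé and Massart 2007; Arlot 2019). One might therefore hope to lower Comte's penalty to that order.

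It turns out that, for some ordinary collections, it must be raised. The periodogram has exponential tails, and a rich collection can capture its highest peaks at little cost. We show that the order needed in the worst case is
$$\frac1n\Big[D+\Delta\min\Big\{\Delta,\ln\frac n\Delta\Big\}\Big]$$
when $\Delta\to\infty$, $D\ge2$ and $D+\Delta=o(n)$. We also find the exact constants when, in addition, $\Delta/\ln n\to\infty$. The upper bound needs no structural condition on the models. The smoothness of $f$ enters it only through the bias of the periodogram.

The closest results that we know concern regression with independent sub-exponential errors. Sauvé (2009) treats histograms. Baraud (2010) treats general linear models, multiplying all of $D_m+\Delta_m$ by a factor that depends on their geometry. That factor is at least of order $\ln n$ once a model can isolate an observation. For a single model, the tails of vector-valued Gaussian quadratic forms are known up to constants (Adamczak *et al.* 2020). A union bound over such tails leads to the order $D+\Delta^2$. To obtain $\Delta\ln(n/\Delta)$ with the right constant, we bound Laplace transforms on convex sets that limit the local energy of the periodogram.

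Section 2 describes the framework. Section 3 gives the counterexample, the oracle inequality and the matching lower bound. Section 4 shows that the logarithm comes from the procedure and can be avoided by another one. The proofs are in Section 5 and the Appendix.

## 2. The framework

### 2.1. The model

**Assumption 1.** *$X_1,\dots,X_n$ are consecutive values of a stationary Gaussian sequence with spectral density $f$, and $0<\|f\|_\infty<\infty$.*

Our convention is $\operatorname{cov}(X_t,X_{t+l})=\int_{-\pi}^\pi e^{il\omega}f(\omega)\,d\omega$. *White noise* means that $f$ is constant. We write $\|\cdot\|$ for the norm of $L_2([-\pi,\pi])$ and set
$$I_n(\omega)=\frac1{2\pi n}\Big|\sum_{t=1}^n(X_t-\overline X_n)e^{it\omega}\Big|^2,\qquad v_n=\frac{4\pi\|f\|_\infty^2}{n}.$$

### 2.2. The collections of models

**Assumption 2.** *$(S_m)_{m\in\mathcal M}$ is a finite collection of linear spaces of even square-integrable functions, with finite dimensions $D_m\ge1$. The weights $\Delta_m\ge1$ satisfy $\sum_m e^{-\Delta_m}\le\Sigma$.*

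Comte (2001) writes $\Delta_m=L_mD_m$ and also imposes the following condition (her Assumptions 3 and 4). Our upper bounds do not use it.

**(C)** *We have $D_m\le n$, and each $S_m+S_{m'}$ has an orthonormal basis such that $\sum_\lambda|\varphi_\lambda|\le C_{\bar r}\sqrt n$.*

Our first example is the collection used in dyadic CART (see Donoho 1997).

**(D)** *Dyadic partitions.* Let $n$ be a power of 2. The index $m$ ranges over the partitions of $[0,\pi)$ into dyadic intervals of length at least $\pi/n$, and $S_m$ consists of the even step functions on $m$.

At most $4^{D-1}$ of these partitions have $D$ cells, so Assumption 2 holds with $\Delta_m=2D_m$ and $\Sigma=1$. The sum of two models is the model of their common refinement. Its normalized indicators give (C) with $C_{\bar r}=(2\pi)^{-1/2}$.

### 2.3. The procedure

Let $f_m$ and $\hat f_m$ be the orthogonal projections of $f$ and $I_n$ on $S_m$. Given a non-negative penalty, the penalized projection estimator is $\tilde f=\hat f_{\hat m}$, where
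$$\hat m\in\operatorname*{arg\,min}_{m\in\mathcal M}\,[\gamma_n(\hat f_m)+\operatorname{pen}(m)],\qquad \gamma_n(t)=\|t\|^2-2\int_{-\pi}^\pi tI_n .$$

### 2.4. The aim

We look for the smallest penalties that guarantee
$$\mathrm E\|f-\tilde f\|^2\le C\Big\{\min_m\big[\|f-f_m\|^2+\mathrm E\operatorname{pen}(m)\big]+\|f-\mathrm EI_n\|^2+(1+\Sigma)v_n\Big\}.\tag{1}$$
Under the summability conditions of Comte (2001, Proposition 1), $\|f-\mathrm EI_n\|^2=O(1/n)$. The answer involves
$$c_\star=\sup\Big\{\int_{\mathbb R}(g*g)^2:\ g\text{ real, supported in }[0,1],\ \int g^2=1\Big\}.$$
Garsia *et al.* (1969) studied this extremal problem and found $c_\star=0.6869\ldots$. The proofs use only the definition and the bounds $2/3\le c_\star\le1$, which follow from the choice $g=\mathbb 1_{[0,1]}$ and from Young's inequality.

## 3. General theorems

### 3.1. A counterexample

**Theorem 1.** *Consider Gaussian white noise and the collection* (D). *Suppose that $0\le\operatorname{pen}(m)\le\hat\kappa v_nD_m$ for all $m$, where $\hat\kappa$ may be random and $\mathrm E\hat\kappa\le\kappa$ for an integer $\kappa\ge1$. If $n\ge2^{64\kappa+14}$, then*
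$$\mathrm E\|f-\tilde f\|^2\ge2^{-64\kappa-12}\|f\|^2 .$$

The constants are crude, but the lower bound does not depend on $n$.

*Remark 3.1.* All the hypotheses of Theorem 1 of Comte (2001) hold here, with $L_m=2$, and its conclusion is a risk of order $1/n$. That theorem is thus false as stated, whatever its numerical constant. So is her Theorem 2: it allows $\|f\|_\infty$ to be estimated here by a histogram with a fixed number of cells, whose supremum has bounded second moment. The gap is in the proof of her Proposition 4. The bounds used there for the first point $u_0$ of the chain hold for $u-u_0$, but not for $u_0$.

### 3.2. A penalty for every collection

With $\ln_+=\max(\ln,0)$, define
$$\Psi_{K,\kappa}(D,\Delta)=KD+\kappa\Delta+\Delta\min\{Kc_\star\ln_+(n/\Delta),\ \kappa\Delta\}.$$

**Theorem 2.** *For each $K>1$ there are constants $\kappa$ and $C$, depending only on $K$, such that under Assumptions* 1 *and* 2 *the condition*
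$$\operatorname{pen}(m)\ge v_n\Psi_{K,\kappa}(D_m,\Delta_m)\quad\text{for all }m\tag{2}$$
*implies* (1). *If the penalty is random and* (2) *holds on an event $\Omega$, then* (1) *holds with the additional term $C\|f\|_\infty^2\mathrm P(\Omega^c)^{1/2}$.*

The last assertion allows $\|f\|_\infty$ to be replaced by an upper confidence bound.

*Remark 3.2.* With one model per dimension, take $\Delta_m=1+2\ln D_m$. Adding a constant to the penalty does not change $\hat m$, so the penalty $K'v_nD_m$ gives (1) for every $K'>1$. With $\Delta_m$ of order $D_m\ln n$, a penalty of order $v_nD_m\ln^2n$ suffices. The orders proposed by Comte are therefore valid in these two cases. For (D), Theorem 2 gives the order $v_nD_m\min\{D_m,\ln(en/D_m)\}$.

### 3.3. The penalty cannot be lowered

In the next two theorems, $\Delta$ depends on $n$, and
$$\Delta\to\infty,\qquad \Delta=o(n),\qquad k=\lceil\Delta/\ln(n/\Delta)\rceil .\tag{3}$$
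Then $\Delta^2/k\ge\frac12\Delta\min\{\Delta,\ln(n/\Delta)\}$. If also $\Delta/\ln n\to\infty$, then $\Delta^2/k\sim\Delta\ln(n/\Delta)$.

**Theorem 3.** *Consider Gaussian white noise. Assume* (3), *let $D=o(n)$ be an integer with $D\ge2$, and let $0<K<1$. For $n$ large enough, there is a collection with the following properties.*

(i) *It consists of the space $S_0$ of constants and of at most $e^\Delta$ spaces of step functions, each of dimension $D$ and containing $S_0$. It satisfies* (C) *with $C_{\bar r}$ depending only on $K$.*

(ii) *If $0\le\operatorname{pen}(m)\le Kv_n(D+c_\star\Delta^2/k)$ for all $m$, then*
$$\mathrm E\|f-\tilde f\|^2\ge\tfrac12(1-K)\,v_n\,(D+c_\star\Delta^2/k).$$

Give weight 1 to $S_0$ and weight $\Delta$ to the other models. With equality in (2), Theorem 2 gives a risk of order $v_n$, whereas the risk in (ii) is of larger order. Hence, for $\ln n\ll\Delta\ll n$ and $2\le D\ll n$, the threshold for validity on all collections is
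$$(1+o(1))\,v_n\,[D+c_\star\Delta\ln(n/\Delta)].$$
This is a worst-case statement: a particular collection may need less. When $\Delta\to\infty$ and $\Delta=O(\ln n)$, we obtain only the order of the threshold.

## 4. The price of penalized projection

A penalty could use the geometry of the collection, and not only its dimensions and weights. In general this does not remove the logarithm from the risk.

**Theorem 4.** *Assume* (3). *For $n$ large enough, there are a collection made of $S_0$ and at most $e^\Delta$ spaces of dimension at most* 3, *and a finite set $\mathcal F$ of spectral densities bounded by* 2, *with the following properties under Assumption* 1. *Each $f\in\mathcal F$ belongs to a model and satisfies $\|f-\mathrm EI_n\|^2\le\Delta/n$. For every deterministic penalty, common to all $f\in\mathcal F$,*
$$\max_{f\in\mathcal F}\mathrm E\|f-\tilde f\|^2\ge\frac{\Delta\min\{\Delta,\ln(n/\Delta)\}}{14\,n}.$$

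Another estimator has risk $O(\Delta/n)$ on $\mathcal F$. We obtain it by adapting the discretization and truncation devices of Birgé (2006; 2014), and it is of theoretical interest only.

Let $H\ge\|f\|_\infty$ be known, and put $v=4\pi H^2/n$ and $\bar t=\min(\max(t,0),H)$. Let $\Lambda_m$ be the lattice generated by $\sqrt v$ times an orthonormal basis of $S_m$. Minimize
$$\gamma_n(\bar t)+\|t-\bar t\|^2+64v(D_m+\Delta_m)$$
over $m\in\mathcal M$ and $t\in\Lambda_m$, and call $\check f$ the resulting $\bar t$.

**Proposition 1.** *Under Assumptions* 1 *and* 2, *if $\|f\|_\infty\le H$, then for a numerical constant $C$,*
$$\mathrm E\|f-\check f\|^2\le C\Big\{\min_m\big[\|f-f_m\|^2+v(D_m+\Delta_m)\big]+\|f-\mathrm EI_n\|^2+v\Sigma\Big\}.$$

## 5. Proofs

### 5.1. Change of scale

Take $H=\|f\|_\infty$ for Theorems 1–3, $H=1$ for Theorem 4, and the given $H$ for Proposition 1. We identify an even function $t$ with the function $u$ defined by $t(\omega)=Hu(n\omega/2\pi)$, which we regard as even and $n$-periodic.

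*From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2([0,n/2])$.* Squared norms and penalties are thereby divided by $4\pi H^2/n$. We write $\phi$ and $p(m)$ for the rescaled density and penalty, and $P_m$ or $P_S$ for orthogonal projections. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$.

For $x\in\mathbb R^n$, set
$$d_x(y)=n^{-1/2}\sum_{t=1}^nx_te^{2\pi ity/n},\qquad J_x=|d_x|^2 .$$
Let $T(u)$ be the $n\times n$ Toeplitz matrix with entries $\hat u_{s-t}$, where $\hat u_l=\frac2n\int_0^{n/2}u(y)\cos(2\pi ly/n)\,dy$. Then
$$\langle u,J_x\rangle=\tfrac12x'T(u)x,\qquad \|T(u)\|_F^2\le2\|u\|^2,\qquad |T(u)x|^2\le2\langle u^2,J_x\rangle.\tag{4}$$
The two inequalities follow from Bessel's inequality for $u$ and for $ud_x$. The map $T$ preserves order and $T(1)=I$. In particular $\langle1,J_x\rangle=|x|^2/2$.

Put $e_0=n^{-1/2}(1,\dots,1)'$, $\Pi=I-e_0e_0'$ and $Y=\Pi X/\sqrt{2\pi H}$. The rescaled periodogram is $J=J_Y$, and $Y\sim N(0,\Gamma)$ with $\Gamma=\Pi T(\phi)\Pi$. Write $\bar J=\mathrm EJ$ and $\xi=J-\bar J$. By (4),
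$$\mathrm E\langle u,\xi\rangle^2=\tfrac12\|\Gamma^{1/2}T(u)\Gamma^{1/2}\|_F^2\le\|\phi\|_\infty^2\|u\|^2.\tag{5}$$

If $\phi\le1$, then $\Gamma\preceq I$. Each $J(y)$ is then a non-negative Gaussian quadratic form with mean at most 1, so $\mathrm Ee^{J(y)/4}\le\sqrt2$. For white noise, $\phi=1$ and $\bar J=1-J_{e_0}$, with $\|J_{e_0}\|\le1$.

If all models contain the constants, $\hat m$ maximizes $\|P_m(J-1)\|^2-p(m)$. For white noise and $p\ge0$, the loss therefore satisfies
$$\|P_{\hat m}J-1\|^2\ge\max_m\big[\|P_m(J-1)\|^2-p(m)\big].\tag{6}$$

We use two standard facts about a standard Gaussian vector $Z$ (Boucheron *et al.* 2013). For continuously differentiable $F$, $\operatorname{var}F(Z)\le\mathrm E|\nabla F(Z)|^2$. For 1-Lipschitz $F$, $\mathrm P(F(Z)>\mathrm EF(Z)+r)\le e^{-r^2/2}$ for all $r\ge0$.

### 5.2. Proof of Theorem 1

Let $r=64\kappa+12$ and $q=2^r$, and divide $[0,n/2)$ into blocks $[iq,(i+1)q)$. For integers $0<j<n/2$, the $d_Y(j)$ are independent standard complex Gaussian variables. In each block with $i\ge1$, let $\hat\jmath_i$ be the integer at which $J$ is largest. Then $\mathrm EJ(\hat\jmath_i)=\sum_{l\le q}1/l\ge r\ln2$.

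Fourier inversion gives
$$d_Y(y)=\sum_{j\bmod n}d_Y(j)\mathcal K(y-j),\qquad \mathcal K(s)=\frac1n\sum_{t=1}^ne^{2\pi its/n},$$
and $|\mathcal K(s)|^2\ge4/\pi^2$ for $|s|\le1/2$. Condition on all the moduli $|d_Y(j)|$. The phase $\vartheta$ of $d_Y(\hat\jmath_i)$ is uniform and independent of the other phases. The functions $e^{i\vartheta},e^{-i\vartheta},1$ are orthogonal, so the conditional mean of $J(y)$ is at least $J(\hat\jmath_i)|\mathcal K(y-\hat\jmath_i)|^2$. The average $A_i$ of $J-1$ over $[\hat\jmath_i,\hat\jmath_i+\frac12)$ thus satisfies
$$\mathrm EA_i\ge4\pi^{-2}r\ln2-1\ge r/4-1 .$$

This interval can be isolated in its block by $r+1$ dyadic splits. Doing so in each block with $i\ge1$ gives a partition $m$ with $D_m\le(r+2)n/(2q)$ and $\|P_m(J-1)\|^2\ge\frac12\sum_iA_i^2$. Since $n\ge4q$, there are at least $n/(4q)$ such blocks. By (6) and Jensen's inequality, the risk is at least
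$$\frac n{8q}\big[(r/4-1)^2-4\kappa(r+2)\big]=\frac{n}{8q}(8\kappa+4)\ge\frac n{2q}=2^{-r}\|\phi\|^2.\qquad\square$$

### 5.3. Proof of Theorem 2

Fix $0<\epsilon\le1/20$. Constants $C,C_0,C_1,\dots$ depend only on $\epsilon$, which will be chosen in terms of $K$. The value of $C$ may change between occurrences.

#### 5.3.1. Laplace transforms on convex sets

**Lemma 5.1.** *Let $Z\sim N(0,I)$, let $A$ be symmetric with eigenvalues $\lambda_i$, and let $\mathcal C$ be closed, convex and non-empty. Put $M=\frac12\sup_{z\in\mathcal C}[z'Az-(1-\epsilon)|z|^2]$. Then*
$$\mathrm E\big[e^{Z'AZ/2}\mathbb 1_{Z\in\mathcal C}\big]\le e^M\prod_i\max(1-\lambda_i,\epsilon)^{-1/2}.$$

*Proof.* Let $V$ be spanned by the eigenvectors with $\lambda_i>1-\epsilon$, and write $z=z_1+z_2\in V\oplus V^\perp$. The form $\mathcal Q(z_2)=z_2'(I-A)z_2$ is positive definite on $V^\perp$.

Fix $z_1$ with a non-empty section $\{z_2:z_1+z_2\in\mathcal C\}$, and let $z_2^*$ minimize $\mathcal Q$ on it. Convexity gives $\mathcal Q(z_2)\ge\mathcal Q(z_2^*)+\mathcal Q(z_2-z_2^*)$ on the section. As $z_1+z_2^*\in\mathcal C$, it follows that
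$$z'(A-I)z\le2M-\epsilon|z_1|^2-\mathcal Q(z_2-z_2^*).$$
Integrate first in $z_2$ and then in $z_1$. $\square$

Let $S$ have dimension $D$. Project an orthonormal basis of $S$ on the span of the functions $\cos(2\pi ly/n)$, $0\le l<n$, and call the results $\psi_1,\dots,\psi_D$. This span contains $\xi$, so $\|P_S\xi\|^2=\sum_i\langle\psi_i,\xi\rangle^2$. Its elements satisfy $\|u\|_\infty\le2\|u\|$. For $a\in\mathbb R^D$, put
$$U_a=\sum_ia_i\psi_i,\qquad \rho(a)=\|(U_a-\epsilon)_+\|,\qquad \ell=\sum_i\psi_i^2 .$$
Then $\|U_a\|\le|a|$, $U_a^2\le|a|^2\ell$, $\ell\le4$ and $\langle1,\ell\rangle\le D$.

**Proposition 2.** *Let $\mathcal G\subset\mathbb R^n$ be closed, convex and contain* 0. *Suppose that, for some $\tau,b\ge0$,*
$$\langle(U_a-\epsilon)_+,J_x\rangle\le\rho(a)\big(\sqrt{\tau|x|^2/2}+b\big)+\epsilon|a|^2\qquad(a\in\mathbb R^D,\ x\in\mathcal G).\tag{7}$$
*Then, with $\sigma=(1+8\epsilon)\tau+C_0$,*
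$$\mathrm E\big[e^{\|P_S\xi\|^2/\sigma}\mathbb 1_{Y\in\mathcal G}\big]\le C\exp\Big\{\frac{(1+8\epsilon)D+b^2/\epsilon}{\sigma}\Big\}.$$

*Proof.* Write $Y=\Gamma^{1/2}Z$ and $A=\Gamma^{1/2}T(U_a)\Gamma^{1/2}$, so that $\langle U_a,\xi\rangle=\frac12(Z'AZ-\operatorname{tr}A)$. By (4), $\sum\lambda_i^2\le2|a|^2$. Moreover
$$A\preceq\epsilon I+\Gamma^{1/2}T((U_a-\epsilon)_+)\Gamma^{1/2},$$
so monotonicity of eigenvalues and (4) give $\sum(\lambda_i-\epsilon)_+^2\le2\rho(a)^2$. Considering $\lambda\le2\epsilon$ and $\lambda>2\epsilon$ separately, we have
$$-\tfrac12\ln\max(1-\lambda,\epsilon)-\tfrac\lambda2\le\frac{\lambda^2}{4(1-2\epsilon)}+C(\lambda-\epsilon)_+^2 .$$

Apply Lemma 5.1 to $\mathcal C=\{z:\Gamma^{1/2}z\in\mathcal G\}$. If $x=\Gamma^{1/2}z$, then $s=|x|^2/2\le|z|^2/2$, and $\frac12z'Az\le\epsilon s+\langle(U_a-\epsilon)_+,J_x\rangle$. Writing $\rho=\rho(a)$, we get from (7)
$$M\le\sup_{s\ge0}\big[\rho\sqrt{\tau s}-(1-2\epsilon)s\big]+b\rho+\epsilon|a|^2=\frac{\tau\rho^2}{4(1-2\epsilon)}+b\rho+\epsilon|a|^2 .$$
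Since $b\rho\le\epsilon\sigma\rho^2/4+b^2/(\epsilon\sigma)$, we obtain
$$\ln\mathrm E\big[e^{\langle U_a,\xi\rangle}\mathbb 1_{Y\in\mathcal G}\big]\le\frac{1+5\epsilon}2|a|^2+\Big[\frac\tau{1-2\epsilon}+C_1+\epsilon\sigma\Big]\frac{\rho^2}4+\frac{b^2}{\epsilon\sigma}.\tag{8}$$
For $C_0$ large, the bracket is at most $(1-\epsilon)^2\sigma$, because $(1+8\epsilon)(1-2\epsilon)(1-3\epsilon)\ge1$.

We now use the classical Gaussian linearization of a squared norm (see, for example, Hsu *et al.* 2012). Take $a=\sqrt{2/\sigma}\,\eta$, where $\eta\sim N(0,I_D)$ is independent of $Y$. Averaging $e^{\langle U_a,\xi\rangle}$ over $\eta$ gives $e^{\|P_S\xi\|^2/\sigma}$. Put
$$\Phi(\eta)=\sqrt{\sigma/2}\,\rho(a)=\big\|\big(U_\eta-\epsilon\sqrt{\sigma/2}\big)_+\big\|.$$
By (8) and Hölder's inequality, the expectation to be bounded is at most
$$e^{b^2/(\epsilon\sigma)}\Big(\mathrm Ee^{(1+5\epsilon)|\eta|^2/(\epsilon\sigma)}\Big)^{\epsilon}\Big(\mathrm Ee^{(1-\epsilon)\Phi^2/2}\Big)^{1-\epsilon}.$$
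The middle factor equals $(1-2(1+5\epsilon)/(\epsilon\sigma))^{-\epsilon D/2}$, which is at most $e^{(1+7\epsilon)D/\sigma}$ for $C_0$ large.

The function $\Phi$ is 1-Lipschitz, and $\Phi^2\le(1+\epsilon)(\Phi-\mathrm E\Phi)_+^2+(1+1/\epsilon)(\mathrm E\Phi)^2$. Gaussian concentration therefore bounds the last factor by $Ce^{C\mathrm E\Phi^2}$. Finally, $(z-r)_+^2\le z^6/r^4$ gives
$$\mathrm E\Phi^2\le\frac{60}{\epsilon^4\sigma^2}\langle1,\ell^3\rangle\le\frac{CD}{\sigma^2}.$$
The last factor is thus at most $Ce^{\epsilon D/\sigma}$ for $C_0$ large. $\square$

#### 5.3.2. Local energies

The constant $c_\star$ enters through the choice of $\mathcal G$.

**Lemma 5.2.** *There are continuous convex functions $B_t:\mathbb R^n\to[0,\infty)$, $t\ge0$, vanishing at* 0, *such that*
$$\|J_x\|\le(1+\epsilon)\sqrt{c_\star t|x|^2/2}+B_t(x).\tag{9}$$
*Moreover, with $t_i=(1+4\epsilon)\ln(n/2^i)$,*
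$$\sum_{0\le i\le\log_2n}\mathrm E\big(B_{t_i}^2(Y)-C_22^i\big)_+\le C.\tag{10}$$

*Proof.* Take an even Schwartz probability density whose Fourier transform, with kernel $e^{-2\pi isz}$, is supported in $[-\epsilon/2,\epsilon/2]$. Let $w$ be its convolution with $\mathbb 1_{[-W,W]}$. Then $0\le w\le1$, and both $\int w^2$ and $\int w^4$ are equivalent to $2W$ as $W\to\infty$. Fix $W$ so that $\int w^4\ge2$ and $\int w^2\le(1+\epsilon)\int w^4$. Define
$$Q_x(y)=\int_{\mathbb R}J_x(y+s)w^2(s)\,ds,\qquad B_t(x)=\|(Q_x-t)_+\|.$$
Each $Q_x(y)$ is a non-negative quadratic form in $x$, so $B_t$ is convex.

By Plancherel's theorem and scaling, $\int|h|^4\le c_\star L(\int|h|^2)^2$ whenever the Fourier transform of $h$ is supported in an interval of length $L$. (Replace that transform by its modulus to reduce to the real case.) Apply this to $h(s)=d_x(y+s)w(s)$, with $L=1+\epsilon$, and integrate in $y$ over a period. This gives
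$$\Big(\int w^4\Big)\|J_x\|^2\le(1+\epsilon)c_\star\|Q_x\|^2 .$$
Now $\|Q_x\|\le\sqrt{t\langle1,Q_x\rangle}+B_t(x)$ and $\langle1,Q_x\rangle=\frac12|x|^2\int w^2$, which proves (9).

Next, $Q_x(y)=\langle u_y,J_x\rangle$, where
$$u_y(s)=\sum_{z\in n\mathbb Z}\big[w^2(z+s-y)+w^2(z-s-y)\big],\qquad0\le s\le n/2 .$$
We have $\langle1,u_y\rangle=\int w^2$ and $0\le u_y\le C$. By the decay of $w$, there is $W'$, depending only on $\epsilon$, such that $u_y\le1+\epsilon$ for $y\in[W',n/2-W']$. Indeed, every term other than $w^2(s-y)$ then has an argument of modulus at least $W'$.

Thus $Q_Y(y)$ is distributed as $\frac12\sum\lambda_jZ_j^2$, with $0\le\lambda_j\le\|u_y\|_\infty$ and $\sum\lambda_j\le2\int w^2$. It follows that $\mathrm Ee^{Q_Y(y)/(1+2\epsilon)}\le C$ on $[W',n/2-W']$, and that $\mathrm Ee^{Q_Y(y)/C}\le C$ everywhere. Hence
$$M(t):=\mathrm E\langle1+Q_Y,(Q_Y-t)_+^2\rangle\le C\big(ne^{-t/(1+3\epsilon)}+e^{-t/C}\big).$$
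In particular $\mathrm EB_{t_i}^2(Y)\le M(t_i)\le C2^i(2^i/n)^\delta$, where $\delta>0$ depends only on $\epsilon$.

Convolution with $w^2$ is self-adjoint on even periodic functions. Therefore $\nabla B_t^2(x)=2T(u)x$, with $u=w^2*(Q_x-t)_+$. By (4) and the Cauchy–Schwarz inequality,
$$|\nabla B_t^2(x)|^2\le8\langle u^2,J_x\rangle\le8\Big(\int w^2\Big)\langle(Q_x-t)_+^2,Q_x\rangle .$$
As $\Gamma\preceq I$, we get $\operatorname{var}B_t^2(Y)\le CM(t)$. Using $(z-r)_+\le z^2/(4r)$,
$$\mathrm E\big(B_{t_i}^2(Y)-\mathrm EB_{t_i}^2(Y)-2^i\big)_+\le C(2^i/n)^\delta .$$
Summing over $i$ gives (10). $\square$

#### 5.3.3. A bound uniform over the models

**Proposition 3.** *For each $K>1$ there are $\kappa$ and $C$, depending only on $K$, such that*
$$\mathrm E\max_m\big(\|P_m\xi\|^2-\Psi_{K,\kappa}(D_m,\Delta_m)\big)_+\le C(1+\Sigma).$$

*Proof.* Choose $\epsilon$ with $(1+\epsilon)^3(1+4\epsilon)(1+9\epsilon)\le K$. We prove two bounds for each model.

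*First bound.* Take $\mathcal G=\{x:\langle\ell,(J_x-\tau)_+\rangle\le4\epsilon^2\}$. Condition (7) holds with $b=0$, since
$$\|\min(J_x,\tau)\|^2\le\tau|x|^2/2,\qquad (U_a-\epsilon)_+\le U_a^2/(4\epsilon)\le|a|^2\ell/(4\epsilon).$$
Markov's inequality gives $\mathrm P(Y\notin\mathcal G)\le CD_me^{-\tau/4}$. For $z\ge0$, take $\tau=4(z+\ln D_m)$. Then $\sigma z\le\epsilon D_m+C(1+z^2)$, because $\ln^2D_m\le D_m$. Proposition 2 yields
$$\mathrm P\big(\|P_m\xi\|^2>(1+9\epsilon)D_m+C(1+z^2)\big)\le Ce^{-z}.$$
Integrating over $z\ge2\Delta_m$, we obtain
$$\mathrm E\big(\|P_m\xi\|^2-KD_m-C_3\Delta_m^2\big)_+\le Ce^{-\Delta_m}.\tag{11}$$

*Second bound.* Let $i=\lfloor\log_2\min(\Delta_m,n)\rfloor$ and $\tau=(1+\epsilon)^2c_\star t_i$, and call $\sigma_m$ the corresponding $\sigma$. By (9), the set $\mathcal G=\{B_{t_i}\le b\}$ satisfies (7). Apply Proposition 2 with $b^2=j\sigma_m$ on each event $\{(j-1)\sigma_m\le B_{t_i}^2(Y)<j\sigma_m\}$, $j\ge1$. For
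$$R_m=\|P_m\xi\|^2-KD_m-2B_{t_i}^2(Y)/\epsilon$$
this gives $\mathrm Ee^{R_m/\sigma_m}\le C\sum_{j\ge1}e^{(2-j)/\epsilon}\le C$. Consequently
$$\mathrm E\big(R_m-(1+\epsilon)\sigma_m\Delta_m\big)_+\le C\sigma_me^{-(1+\epsilon)\Delta_m}.\tag{12}$$
By the choice of $\epsilon$ and $i$,
$$(1+\epsilon)\sigma_m\Delta_m+2C_22^i/\epsilon\le Kc_\star\Delta_m\ln_+(n/\Delta_m)+C_4\Delta_m .$$

Take $\kappa=\max(C_3,C_4)$. For the models with $\kappa\Delta_m\le Kc_\star\ln_+(n/\Delta_m)$, sum (11). For the others, $\sigma_m\le C\Delta_m$, so the right side of (12) is at most $Ce^{-\Delta_m}$, and we sum (12). What remains is at most $(2/\epsilon)\sum_i(B_{t_i}^2(Y)-C_22^i)_+$, which does not depend on $m$ and is controlled by (10). $\square$

#### 5.3.4. End of the proof

Let $\theta=\sqrt K$, and let $P_m'$ be the projection on $S_m+\mathbb R\bar J$. Apply Proposition 3 to these spaces, with $\theta$ in place of $K$, and call $\kappa'$ its constant. For $\kappa=\theta\kappa'+K$ we have $\theta\Psi_{\theta,\kappa'}(D+1,\Delta)\le\Psi_{K,\kappa}(D,\Delta)$. Hence
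$$R=\max_m\big(\theta\|P_m'\xi\|^2-\Psi_{K,\kappa}(D_m,\Delta_m)\big)_+$$
satisfies $\mathrm ER\le C(1+\Sigma)$.

Put $b_m=\|\bar J-P_m\bar J\|$ and $\zeta_m=\|(P_m'-P_m)\xi\|$. Up to a term independent of $m$, the penalized contrast equals
$$\operatorname{cr}(m)=b_m^2+2\langle\bar J-P_m\bar J,\xi\rangle-\|P_m\xi\|^2+p(m).$$
The scalar product has modulus $b_m\zeta_m$, so $\operatorname{cr}(m)\le2b_m^2+\zeta_m^2+p(m)$. On $\Omega$, the inequality $2b_m\zeta_m\le b_m^2/\theta+\theta\zeta_m^2$ gives
$$\operatorname{cr}(m)\ge(1-1/\theta)b_m^2+(\theta-1)\|P_m\xi\|^2-R\ge(1-1/\theta)\|\bar J-P_mJ\|^2-R .$$
Since $\operatorname{cr}(\hat m)\le\operatorname{cr}(m)$, and $\mathrm E\zeta_m^2\le1$ by (5),
$$\mathrm E\big[\|\bar J-P_{\hat m}J\|^2\mathbb 1_\Omega\big]\le C\big[b_m^2+\mathrm Ep(m)+1+\Sigma\big].$$

On $\Omega^c$, use $\|\bar J-P_{\hat m}J\|^2\le\|\bar J\|^2+\|\xi\|^2$. The second moment of this bound is at most $Cn^2$, so $\Omega^c$ contributes at most $Cn\mathrm P(\Omega^c)^{1/2}$. Replacing $\bar J$ by $\phi$, in the loss and in $b_m$, adds a multiple of $\|\phi-\bar J\|^2$. Returning to the original scale proves the theorem. $\square$

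### 5.4. Proof of Theorem 3

Let $\mathcal R_N$ be the projection on the step functions of the regular partition of $[0,n/2]$ into $N$ cells. The next lemma encodes the positions of $k$ high peaks by an index taking at most $e^\Delta$ values.

**Lemma 5.3.** *Consider white noise, assume* (3), *and fix $0<c<c_\star$. For $n$ large enough, there is a statistic $\hat a$, uniform on a set $\mathcal A$ of cardinality at most $e^\Delta$, such that the functions $\mu_a=\mathrm E[\xi\mid\hat a=a]$ satisfy*
$$\|\mu_a\|^2\ge c\,\frac{\Delta^2}k\quad(a\in\mathcal A),\qquad \mathrm E\|\mathcal R_N\mu_{\hat a}\|^2\le\frac{3N}n\,\frac{\Delta^2}k\quad(N\ge1).$$

*Proof.* By density and Plancherel's theorem, there is a real trigonometric polynomial $g$, of period 1 and degree $d$, such that $\int_0^1g^2=1$ and $\int_{-1}^1G^2>c$, where
$$G(s)=\int_0^{1-|s|}g(t)g(t+|s|)\,dt .$$
For the multiples $j$ of $2d+1$ in $[n/8,3n/8]$, put
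$$e_j(t)=\sqrt{2/n}\;g(t/n)\cos(2\pi jt/n),\qquad1\le t\le n .$$
For large $n$ these are unit vectors whose discrete Fourier transforms have disjoint supports not containing 0. They are therefore orthonormal and orthogonal to $e_0$.

Since $\sin(2\pi j/n)\ge2^{-1/2}$, summation by parts gives, uniformly in $j$ and $|l|<n$,
$$\sum_{t=1}^{n-|l|}e_j(t)e_j(t+|l|)=G(l/n)\cos(2\pi jl/n)+O(1/n).$$
Parseval's identity and a second summation by parts yield
$$\|J_{e_j}\|^2=\frac1{2n}\sum_{|l|<n}G^2(l/n)\cos^2(2\pi jl/n)+O(1/n)=\frac14\int G^2+O(1/n).\tag{13}$$

Let $q=\lfloor e^{\Delta/k}\rfloor$. By (3), $q\to\infty$ and $kq\le kn/\Delta=o(n)$. We can thus form $k$ disjoint groups of $q$ indices $j$. The variables $z_j=e_j'Y$ are independent and standard Gaussian. Let $\hat a$ consist of the index maximizing $z_j^2$ in each group. It is uniform on a set of cardinality $q^k\le e^\Delta$.

The vector $Y-\sum z_je_j$ is centred and independent of the $z_j$, and the signs of the $z_j$ are independent of their moduli. Hence
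$$\mathrm E[\xi\mid(z_j^2)_j]=\sum_j(z_j^2-1)J_{e_j},$$
where $j$ ranges over the $kq$ indices. Let $\nu_q\sim2\ln q$ be the expected maximum of $q$ independent $\chi_1^2$ variables. Exchangeability within each group gives
$$\mu_a=\alpha_q\Big(\sum_{j\in a}J_{e_j}-\frac1q\sum_jJ_{e_j}\Big),\qquad\alpha_q=\frac{q(\nu_q-1)}{q-1}\sim\frac{2\Delta}k .$$

The $J_{e_j}$ are non-negative, so $\|\sum_{j\in a}J_{e_j}\|^2\ge\sum_{j\in a}\|J_{e_j}\|^2$. Bessel's inequality gives $\sum_jJ_{e_j}\le1$, so $\|q^{-1}\sum_jJ_{e_j}\|^2\le k/(2q)=o(k)$. With (13), this proves the first assertion.

Finally, $\mu_{\hat a}$ is a sum of $k$ independent centred terms, one for each group. As $\langle1,J_{e_j}\rangle=1/2$, we have $\|\mathcal R_NJ_{e_j}\|^2\le N/(2n)$. Thus $\mathrm E\|\mathcal R_N\mu_{\hat a}\|^2\le\alpha_q^2kN/(2n)$, which proves the second assertion. $\square$

*The collection.* Choose $c<c_\star$ and an integer $L$ such that $c(1-L^{-2})>\frac12(1+K)c_\star$. Put $N_0=D-1$, and let $N_1\in[Ln,(L+1)n]$ be a multiple of $N_0$. Set
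$$\tilde\mu_a=(\mathcal R_{N_1}-\mathcal R_{N_0})\mu_a .$$
Let $S_a$ be spanned by the range of $\mathcal R_{N_0}$ and by $\tilde\mu_a$. If $\tilde\mu_a=0$, use instead any non-zero function in the range of $\mathcal R_{N_1}-\mathcal R_{N_0}$.

Each $S_a+S_{a'}$ has an orthonormal basis made of $N_0$ normalized indicators and at most two step functions on $N_1$ cells. On the original scale, this basis satisfies $\sum|\varphi_\lambda|\le3\sqrt{N_1/(2\pi)}$. This proves (i).

*The contribution of the weight.* The function $\mu_a$ is a cosine polynomial of degree less than $n$, so $\|\mu_a'\|\le2\pi\|\mu_a\|$. Poincaré's inequality on cells of length at most $1/(2L)$ gives $\|\mu_a-\mathcal R_{N_1}\mu_a\|\le\|\mu_a\|/L$. Since $N_0=o(n)$, Lemma 5.3 yields
$$\mathrm E\|\tilde\mu_{\hat a}\|^2\ge\big(c(1-L^{-2})-o(1)\big)\Delta^2/k .$$
By Jensen's inequality, conditionally on $\hat a$,
$$\mathrm E\|P_{\hat a}\xi\|^2\ge\mathrm E\|\mathcal R_{N_0}\xi\|^2+\mathrm E\|\tilde\mu_{\hat a}\|^2.$$

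*The contribution of the dimension.* Let $u$ be the normalized indicator of one of the $N_0$ cells. Then $\frac n2\sum_l\hat u_l^2=1$, $\|u\|_\infty^2=2N_0/n$, and $\hat u_l^2\le N_0/(nl^2)$ for $l\ne0$. By (5),
$$\mathrm E\langle u,\xi\rangle^2\ge\tfrac12\|T(u)\|_F^2-|T(u)e_0|^2\ge\frac n2\sum_l\Big(1-\frac{|l|}n\Big)_+\hat u_l^2-\frac{2N_0}n .$$
Splitting the sum at $|l|=\sqrt{nN_0}$ shows that the right side is $1-O(\sqrt{N_0/n})$. Hence $\mathrm E\|\mathcal R_{N_0}\xi\|^2\ge(1-o(1))(D-1)$.

Since $\|J-1-\xi\|\le1$ and $\Delta^2/k\to\infty$, we conclude that, for large $n$,
$$\mathrm E\|P_{\hat a}(J-1)\|^2\ge\tfrac12(1+K)(D+c_\star\Delta^2/k).$$
Assertion (ii) follows from (6). $\square$

### 5.5. Proof of Theorem 4

*The collection.* Apply Lemma 5.3 with $c=1/2$, and put $V=\Delta^2/(5k)$. Then $V\to\infty$ and $V=o(n)$. Divide $[0,n/2]$ into $N=\lceil36\Delta\rceil$ equal cells. Let $\beta_i$ be one full period of a sine on cell $i$, zero elsewhere, with $\|\beta_i\|=1$. Define
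$$h_a=\sum_{i=1}^N\delta_{a,i}\beta_i,\qquad S_a=\operatorname{span}(1,\mu_a,h_a),$$
with signs $\delta_{a,i}=\pm1$.

If the signs are independent and uniform, Hoeffding's inequality, applied to an orthonormal basis of $S_b$, gives $\mathrm P(\|P_bh_a\|^2>N/2)\le6e^{-N/12}$ for $b\ne a$. There are at most $e^{2\Delta}$ pairs. For large $n$ we can therefore fix the signs so that each $h_a$ has squared distance at least $N/2$ from every model other than $S_a$. This includes $S_0$, to which $h_a$ is orthogonal.

*The densities.* Let $\mathcal F$ consist of $\phi_0=1$ and the functions $\phi_a=1+\sqrt{V/(4N)}\,h_a$. We have $\|\phi_a-1\|^2=V/4$ and $\|\phi_a-1\|_\infty^2=V/n\to0$. Thus $0\le\phi_a\le2$ for large $n$.

For $\phi\in\mathcal F$, let $F\phi$ be its Fejér mean, with coefficients $(1-|l|/n)_+\hat\phi_l$. Then
$$\langle u,\bar J-F\phi\rangle=\tfrac12\operatorname{tr}\big(T(u)[\Pi T(\phi)\Pi-T(\phi)]\big).$$
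The matrix in brackets has Frobenius norm at most 4, so $\|\bar J-F\phi\|\le3$ by (4). Also $\|\phi-F\phi\|\le\|\phi'\|/(2\pi)\le N\sqrt V/n$. Hence $\|\phi-\bar J\|^2=o(\Delta)$, as required. Since $F$ is a contraction, we also have $\|\bar J-1\|\le\sqrt V/2+3$.

*The risk.* Subtract a constant from the penalty so that $\min_mp(m)=0$. There are two cases.

Suppose that $p(a)\le V$ for all $a\in\mathcal A$. Under $\phi_0$, (6) and Jensen's inequality bound the risk below by $\min_a(\|\mu_a\|-1)^2-V$. This is at least $V$ for large $n$.

Suppose instead that $p(a)>V$ for some $a$. Then $\hat m=a$ requires $\|P_a(J-1)\|^2>V$. Under $\phi_a$, (5) gives, for large $n$,
$$\mathrm E\|P_a(J-1)\|^2\le(\sqrt V/2+3)^2+12\le V/2 .$$
With probability at least $1/2$ another model is therefore selected, and the loss is then at least $V/8$.

In both cases the maximal risk is at least $V/16$. On the original scale this is $\pi\Delta^2/(20kn)$, which exceeds the stated bound. $\square$

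## Appendix

*Proof of Proposition 1.* On the scale of Section 5.1, $0\le\phi\le1$ and $\Lambda_m$ is the integer lattice of $S_m$. If $\|h\|_\infty\le1/2$, the Laplace transform of a Gaussian quadratic form and (4) give $\mathrm Ee^{\langle h,\xi\rangle}\le e^{\|h\|^2}$. For $u\in\Lambda_m$, set
$$W_{m,u}=2\langle\bar u-\phi,\xi\rangle-\tfrac12\|\bar u-\phi\|^2-\|u-\bar u\|^2-64(D_m+\Delta_m).$$
Taking $h=(\bar u-\phi)/8$, we obtain
$$\mathrm Ee^{W_{m,u}/16}\le\exp\big\{-\|u-\phi\|^2/128-4(D_m+\Delta_m)\big\}.$$
Moreover $\sum_{u\in\Lambda_m}e^{-\|u-\phi\|^2/128}\le(1+\sqrt{128\pi})^{D_m}\le e^{4D_m}$. By Jensen's inequality, $\mathrm E\sup_{m,u}W_{m,u}\le16\ln\Sigma\le16\Sigma$.

The criterion attains its minimum, because $\|u-\bar u\|\to\infty$ as $\|u\|\to\infty$. Up to a term independent of $(m,u)$, it equals
$$\operatorname{cr}(m,u)=\tfrac12\|\bar u-\phi\|^2-2\langle\bar u-\phi,\bar J-\phi\rangle-W_{m,u}.$$
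In particular $\operatorname{cr}(m,u)\ge\frac14\|\bar u-\phi\|^2-4\|\bar J-\phi\|^2-W_{m,u}$.

For fixed $m$, choose $u\in\Lambda_m$ with $\|u-\phi\|^2\le\|\phi-P_m\phi\|^2+D_m/4$. Both $\|\bar u-\phi\|$ and $\|u-\bar u\|$ are at most $\|u-\phi\|$, so
$$\mathrm E\operatorname{cr}(m,u)\le3\|u-\phi\|^2+\|\bar J-\phi\|^2+64(D_m+\Delta_m).$$
Comparing the minimizer with this pair and taking expectations gives the result. $\square$
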